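# Approximating Minimum Concave Cost Flow Over an Undirected Network with Many Sources and Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider uncapacitated minimum concave cost flow over an arbitrary undirected network. Each edge has its own concave cost function, which is given by a value oracle and applies in both directions, and the supplies are integers that sum to zero. A logarithmic approximation ratio is known for this problem when there is one source. We give a deterministic polynomial-time algorithm for any number of sources and sinks. With $k$ terminals, its ratio is $O(\log k)$ when the total supply is polynomial in $k$, and $O(\log^2 k)$ whatever the supplies are. The algorithm solves only linear network problems. Its analysis rests on a truncation argument for node potentials, which turns local linear programs into lower bounds on the concave cost.

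**Keywords** Min concave cost flow · Fixed-charge network flow · Buy-at-bulk · Approximation algorithm

## 1 Introduction

This paper concerns the minimum concave cost flow problem over an undirected network (CFU). Let $G=(V,E)$ be a connected graph with $n$ nodes, and let $b\in\mathbb Z^V$ be a nonzero supply vector with $\sum_v b(v)=0$. Orient the edges arbitrarily. A *flow* is a vector $x\in\mathbb R^E$, in which a negative entry is a shipment against the orientation. Write $\partial x(v)$ for the net outflow at $v$. CFU is the problem

$$
\mathrm{OPT}=\min\Big\{\sum_{e\in E}c_e(|x_e|)\;:\;\partial x=b\Big\}. \tag{1}
$$

Each $c_e:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing, has $c_e(0)=0$, and is given by a value oracle. A jump at zero is allowed, and the functions on different edges need not be related. The sources ($b(v)>0$) and sinks ($b(v)<0$) are the *terminals*. We write $k$ for their number and $B$ for the total supply, so $2\le k\le 2B$. Logarithms have base 2. Polynomial time means a number of arithmetic operations and oracle queries that is polynomial in the size of $G$ and in $\log 2B$.

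Two earlier results are closest to ours. He, Ahmed and Nemhauser [17] asked which networks allow efficient concave minimization when little is assumed about the costs. They carried Zangwill's single-source analysis [20] over to directed grids with a row of sources. When the sinks also lie in one row, they found a pairing of supplies with demands that is valid for every extreme flow. On general undirected networks, where the problem is NP-hard, Meyerson, Munagala and Plotkin [18] obtained an $O(\log k)$ approximation for one source. We pass from one source to many in this second setting, where no pairing is known in advance.

We prove the following.

1. CFU has a deterministic polynomial-time $O(\log 2B)$-approximation. For $B=k^{O(1)}$ this matches the single-source ratio of [18].
2. CFU has a deterministic polynomial-time $O(\log^2k)$-approximation, with no dependence of the ratio on the supplies.

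Both results come from one algorithm with one parameter. With that parameter tuned, the ratio is

$$
O\Big(\min\Big\{\sqrt{\log k\cdot\log 2B},\ \log^2k\Big\}\Big). \tag{2}
$$

We know of no earlier polylogarithmic ratio for CFU. Two hardness results limit what can be expected. A constant ratio is impossible even for one source, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ [10]. The first result cannot be extended to all directed networks, unless NP has quasi-polynomial Las Vegas algorithms [16].

The single-source methods do not carry over directly. Committing to cheap partial shipments can lose a polynomial factor even with linear costs, as greedy matching does [19]. The disaggregated linear relaxation has gap $O(\log k)$ for one source [9], but it fails for many. To see this, join two zero-cost cliques by one edge with fixed charge 1. Put $p+1$ unit sources and $p$ unit sinks in one clique, and $p$ unit sources and $p+1$ unit sinks in the other. Every feasible flow costs 1. Yet no terminal needs more than a fraction $1/(p+1)$ of its quantity to cross, so the relaxation pays only $1/(p+1)$.

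The following models fall under our results.

*Fixed-charge flow.* Taking $c_e(x)=\alpha_e+\beta_ex$ for $x>0$ gives the undirected uncapacitated fixed-charge network flow problem. The fixed charges $\alpha_e\ge0$ and the unit costs $\beta_e\ge 0$ are arbitrary.

*Redistribution with several transport modes.* Surplus stock is moved to locations with shortages. Each lane offers its own modes, each with a fixed and a unit cost. The cheapest cost on a lane is concave in the volume, and the planner also decides which surplus serves which shortage.

*Grids with backlogging and returns.* Add to each arc of the grid in [17] a reverse arc, and suppose that opposite arcs have costs within a constant factor of each other. Corollary 2 gives the ratio (2) for any number of echelons and any placement of sources and sinks. The grid without reverse arcs is not covered.

We turn to other earlier work. Exact polynomial algorithms are known for planar networks with terminals on a fixed number of faces [11], and for several families of grids [2, 17, 21]. With many sources and sinks, pure fixed charges admit a 2-approximation [15]. If all the $c_e$ are multiples of one function, tree embeddings give a logarithmic ratio [4, 12]. When the source–sink pairs are prescribed, the problem becomes nonuniform multicommodity buy-at-bulk, which has polylogarithmic approximations [8]; see [13] for recent work. Those algorithms take the pairing as input.

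Several of our tools have earlier sources. Connecting well-separated centers at each cost scale follows Berman and Coulston [7]. Proposition 2 adapts the Lipschitz truncation method of analysis [1]. Combining solutions computed for different flow thresholds is in the spirit of Goel and Post [14], and our telescoping sum follows the fundamental lemma of real interpolation [6]. Proposition 5 adapts the girth argument of Awerbuch, Azar and Bartal [5].

Section 2 gives the algorithm. Section 3 bounds the cost of the links that it buys in advance. Sections 4 and 5 prove the two ratios, and Section 6 lists open problems.

## 2 The solution approach.

We first normalize the costs. Replace each edge by two opposite arcs and pass to an extreme point. This shows that some optimal flow is supported on a forest. Such a flow is integral and has $|x_e|\le B$. Let $U$ be the minimum cost of a flow under the linear costs $c_e(1)|x_e|$. Then $\mathrm{OPT}\le U\le B\cdot\mathrm{OPT}$. If $U=0$, the linear optimum solves (1). Otherwise one of the numbers $U/2^i$ with $0\le i\le\log B$ lies in $[\mathrm{OPT},2\,\mathrm{OPT})$. We try each of these numbers, scale the costs so that it equals $k$, and keep the best flow found. The analysis may therefore assume

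$$
k/2<\mathrm{OPT}\le k .
$$

Next we pass to the complete graph on $V$, whose edges we call *links*. For a link $e$ and $m>0$, let $d_m(e)$ be 1 plus the distance in $G$ between the ends of $e$, where each edge $a$ has length $c_a(m)$. Put $d_0(e)=0$. Concavity gives

$$
1\le d_m(e)\le d_{m'}(e)\le \frac{m'}{m}\,d_m(e)\qquad(0<m\le m'). \tag{3}
$$

In particular, $d_m(e)$ is subadditive in $m$. From now on flows are defined on links, and the cost of $x$ is $\sum_e d_{|x_e|}(e)$. Routing each link along its shortest path turns $x$ into a flow in $G$ of no greater cost.

For the analysis we fix a reference flow. Take an optimal flow in $G$ supported on a forest, and suppress the nonterminal nodes of degree two in that forest. This gives a flow $x^*$ with $\partial x^*=b$ whose support $E^*$ has fewer than $2k$ links. Put $w_e=d_{|x^*_e|}(e)$ for $e\in E^*$, and write $w(\cdot)$ for sums of these weights. Then $w(E^*)\le 3k$. By (3), for every $M>0$ and $e\in E^*$,

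$$
d_M(e)\le w_e\ \text{ if }|x^*_e|\ge M,\qquad d_M(e)\,|x^*_e|\le Mw_e\ \text{ if }|x^*_e|<M. \tag{4}
$$

Write $\langle g,z\rangle=\sum_v g(v)z(v)$ and $z(S)=\sum_{v\in S}z(v)$. A function $g$ on $V$ is *$K$-Lipschitz* for a distance $\rho$ if $|g(u)-g(v)|\le K\rho(u,v)$ for all $u,v$. Distinct nodes may be at distance zero. We use two standard facts [3] about a vector $z$ with $z(V)=0$.

- **(F1)** Let $\ell\ge0$ be link lengths with shortest-path distance $\rho$. The minimum of $\sum_e\ell(e)|y_e|$ over flows with $\partial y=z$ equals the maximum of $\langle\varphi,z\rangle$ over functions $\varphi$ that are 1-Lipschitz for $\rho$. If $z$ is integral, an integral flow attains the minimum.
- **(F2)** A flow with $\partial y=z$ exists within given link capacities if and only if, for every $S\subseteq V$, the links between $S$ and $V\setminus S$ have total capacity at least $|z(S)|$.

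The algorithm has a parameter $\theta\in[1/k,1]$ and consists of the following elements.

1. **Lot sizes and levels.** Let $\bar M$ be the least power of two with $\bar M\ge16B$. The *lot sizes* are $\bar M,\bar M/2,\dots,1$, and there is one phase for each, in this order. Let $R$ be the least power of two greater than $2^{19}k/\theta$. The *levels* are $1/8,1/4,\dots,R$. There are $O(\log k)$ levels.

2. **The backbone.** We maintain a set $F$ of links, initially empty. A link added in phase $M$ receives the *size* $m_e=M$. During phase $M$, let $\rho$ be the shortest-path distance in which links of $F$ have length 0 and every other link $e$ has length $d_M(e)$. Let $N(v,r)=\{u:\rho(u,v)<r\}$. Every positive distance is at least 1, and distances never increase during the algorithm.

3. **Dense pairs and hubs.** For a node $v$ and a level $r$, a *test function* for $(v,r)$ is a function $g$ that is 1-Lipschitz for $\rho$ and satisfies
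$$0\le g(u)\le\max\{0,\,r-\rho(u,v)\}\qquad(u\in V).$$
The pair $(v,r)$ is *dense* if some test function has $|\langle g,b\rangle|\ge\theta Mr$. We also maintain a collection of *hubs*, initially empty. Each hub is a node together with a level, and hubs are kept from phase to phase. The pair $(v,r)$ is *served* if a hub of level $r$ lies at distance at most $4r$ from $v$.

4. **A phase.** Apply the following rules until neither applies, always giving priority to the first.

   *Rule 1.* If two hubs of levels $r\le r'$ are at positive distance at most $12r$, add to $F$ the missing links of a shortest path between them.

   *Rule 2.* Choose a dense pair $(v,r)$ that is not served, with $r$ as small as possible. Make $v$ a hub of level $r$.

   Let $F_M$ be the backbone at the end of phase $M$. It consists of the links of size at least $M$.

5. **The targets.** For each lot size $M$ with $1<M<\bar M$, find an optimal flow $y^M$ for
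$$
W_M=\frac1M\min\Big\{\sum_{e\notin F_M}d_M(e)|y_e|\;:\;\|b-\partial y\|_1\le M/8\Big\}. \tag{5}
$$
Define $\hat y^M$ by rounding $y^M$ to a nearest multiple of $M$ on each link of $F_M$ and setting it to zero elsewhere. Put $q^M=\partial\hat y^M$. Also put $q^1=b$, $q^{\bar M}=0$ and $W_1=W_{\bar M}=0$.

6. **The output.** Let $\ell_M(e)=(M/m_e)\,d_{m_e}(e)$ for $e\in F_M$, and $\ell_M(e)=d_M(e)$ otherwise. For each lot size $M<\bar M$, find an integral flow $x^M$ that minimizes $\sum_e\ell_M(e)|x^M_e|$ subject to $\partial x^M=(q^M-q^{2M})/M$. Return $x=\sum_{M<\bar M}Mx^M$.

Every density test and every target is computed from the original supply vector. No shipment is fixed before the last step, so the errors made at different lot sizes do not multiply.

Let $P=\sum_{e\in F_1}d_{m_e}(e)$ be the cost of the final backbone.

**Proposition 1** *For any scaling of the costs, the algorithm runs in polynomial time. Its output satisfies $\partial x=b$ and costs at most $7P+6\sum_MW_M$.*

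*Proof* Rule 1 merges components of $(V,F)$, so it is used fewer than $n$ times. Rule 2 is used at most $n$ times per level. A density test optimizes a linear function under bounds and difference constraints, which is the dual of a minimum cost flow problem. Problem (5) is also a minimum cost flow problem: add one free arc of capacity $M/16$, with free arcs from every node to its tail and from its head to every node. Hence the running time is polynomial. The vector $(q^M-q^{2M})/M$ is integral and sums to zero, and $\partial x=q^1-q^{\bar M}=b$.

Put $L_M=\sum_{e\in F_M}\ell_M(e)$. Summing a geometric series for each link gives $\sum_ML_M\le2P$. Let $u^M=y^M-\hat y^M$ for $1<M<\bar M$, and let $u^1=u^{\bar M}=0$. For every lot size,

$$
\|b-q^M-\partial u^M\|_1\le M/8,\qquad \sum_e\ell_M(e)|u^M_e|\le M\,(W_M+L_M/2).
$$

Fix $M<\bar M$, and put $z=(q^M-q^{2M})/M$ and $y=(u^{2M}-u^M)/M$. Then $\|z-\partial y\|_1\le3/8$. If $z(S)\ne0$, then $|z(S)|\ge1$. The sum of $|y_e|$ over the links between $S$ and $V\setminus S$ is then at least $|z(S)|-3/8\ge|z(S)|/2$. By (F2), the capacities $2|y_e|$ admit a flow with net outflows $z$. Since $\ell_M\le\ell_{2M}$, (F1) gives

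$$
\sum_e\ell_M(e)|x^M_e|\le 2W_M+L_M+4W_{2M}+2L_{2M}. \tag{6}
$$

Now fix a link $e$, and let $t$ be the sum of $M|x^M_e|$ over the lot sizes with $e\in F_M$. If $t>0$, then (3) gives $d_t(e)\le d_{m_e}(e)(1+t/m_e)$. For each other lot size, the amount $M|x^M_e|$ costs at most $d_M(e)|x^M_e|$, because $x^M_e$ is an integer. By subadditivity, $x$ costs at most $P+\sum_M\sum_e\ell_M(e)|x^M_e|$. Summing (6) over $M$ completes the proof. □

It remains to bound $P$ and $\sum_MW_M$.

## 3 The cost of the backbone.

The number of phases grows with $B$, but the cost of the backbone does not.

**Theorem 1** *With the costs scaled so that $k/2<\mathrm{OPT}\le k$, we have $P=O(\theta^{-1}k\log k)$. Moreover, $|b(C)|\le2^{20}kM$ for every lot size $M$ and every component $C$ of $(V,F_M)$.*

To prove this we show that $x^*$ pays $\Omega(\theta r)$ near each hub of level $r$. Density alone does not imply this. A test function can have a large value merely because it varies across a cheap link on which $x^*$ ships far more than $M$. The next proposition removes the variation across such links, at a price proportional to their length.

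For a set $H$ of links, let $\rho(H)$ be the sum of the $\rho$-distances between their ends. Let $\rho_H$ be the shortest-path distance in which links of $H$ have length 0 and all other links have their $\rho$-length. A simple path uses each link at most once, so

$$
\rho(u,v)-\rho(H)\le\rho_H(u,v)\le\rho(u,v). \tag{7}
$$

**Proposition 2** *Consider a moment of phase $M$ at which Rule 1 does not apply. Let $H$ be a set of links and put $L=\rho(H)$. Suppose that $2L\le R$ and that every dense pair of level at most $2L$ is served. Then for every $\varphi\ge0$ that is 1-Lipschitz for $\rho$, there is a function $\psi$ such that*

1. *$\psi$ is 256-Lipschitz for $\rho_H$;*
2. *$|\langle\varphi-\psi,b\rangle|\le2^{15}\theta ML$ and $\|\varphi-\psi\|_\infty\le512L$;*
3. *$\psi(u)=0$ at every node $u$ for which $\varphi(v)\le256\rho_H(u,v)$ for all $v$.*

*Proof* Call a pair $(v,r)$ *usable* if it is not dense and the links of $H$ with an end in $N(v,r/4)$ have total $\rho$-length at least $r/8$. Scan the usable pairs in order of nonincreasing level. Keep a pair if its set $N(v,r/4)$ is disjoint from the sets of the pairs already kept. Let $(v_1,r_1),\dots,(v_p,r_p)$ be the kept pairs. A link has an end in at most two of their sets, so

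$$
r_i\le8L,\qquad \sum_ir_i\le16L .
$$

Define

$$
h_0=0,\qquad h_i(u)=\max\{h_{i-1}(u),\ 64\,(r_i-\rho(u,v_i))\},\qquad h=h_p .
$$

Then $0\le h\le512L$. If $(v,r)$ is usable, some kept pair has $r_i\ge r$ and $\rho(v,v_i)<r_i/2$. Hence $h(v)\ge32r$.

*Claim* For all nodes $u$ and $v$,

$$
\varphi(v)-\varphi(u)\le h(u)+h(v)+256\,\rho_H(u,v). \tag{8}
$$

Put $\Delta=\varphi(v)-\varphi(u)$ and $s=\rho(u,v)$. We may assume that $\Delta>256\rho_H(u,v)$. Then $s\ge\Delta>0$, so $s\ge1$. By (7), $s\le L+s/256$, so $s\le2L\le R$. The levels in $[\Delta/32,\,s]$ therefore form a nonempty consecutive range. Its largest member $r^+$ exceeds $s/2$. Its smallest member $r^-$ either equals $1/8$ or is less than $\Delta/16$.

Suppose that $(u,r)$ and $(v,r)$ are dense for every level $r$ in this range. All these pairs are then served; choose a serving hub for each. The hubs for $(u,r)$ and $(u,2r)$ are at distance at most $12r$. Since Rule 1 does not apply, they are at distance zero. The same holds at $v$. The hubs for $(u,r^+)$ and $(v,r^+)$ are at distance at most $8r^++s<10r^+$, so they too are at distance zero.

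Thus $u$ and $v$ are both within $4r^-$ of one hub. If $r^-=1/8$, both distances are less than 1 and hence zero, so $s=0$. Otherwise $s\le8r^-<\Delta/2$. Either conclusion contradicts $s\ge\Delta>0$.

Consequently one of the two nodes, call it $t$, has a level $r\in[\Delta/32,s]$ for which $(t,r)$ is not dense. Follow a simple $\rho_H$-shortest path from $t$ to the other node. Its $\rho$-length is at least $s\ge r$, while its links outside $H$ have total length less than $\Delta/256\le r/8$. Take its shortest initial part of $\rho$-length at least $r/4$. Every link of this part has an end in $N(t,r/4)$, and those in $H$ have total length at least $r/8$. So $(t,r)$ is usable, and $h(t)\ge32r\ge\Delta$. This proves the claim.

Now define

$$
\psi(u)=\max\Big\{0,\ \max_{v\in V}\big(\varphi(v)-h(v)-256\,\rho_H(u,v)\big)\Big\}.
$$

Statements 1 and 3 follow from the formula. Taking $v=u$ gives $\psi\ge\varphi-h$, while (8) and $\varphi\ge0$ give $\psi\le\varphi+h$. Hence $|\varphi-\psi|\le h\le512L$.

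Let $g$ be the positive part or the negative part of $\varphi-\psi$. It is 257-Lipschitz for $\rho$, and $0\le g\le h$. Write

$$
g=\sum_{i=1}^pg_i,\qquad g_i=\min\{g,h_i\}-\min\{g,h_{i-1}\}.
$$

Each $h_i$ is 64-Lipschitz, so $g_i$ is 514-Lipschitz. Also,

$$
0\le g_i(u)\le h_i(u)-h_{i-1}(u)\le64\max\{0,\,r_i-\rho(u,v_i)\}.
$$

Thus $g_i/514$ is a test function for $(v_i,r_i)$. This pair is not dense, so $|\langle g_i,b\rangle|\le514\,\theta Mr_i$. Summing over $i$ and over the two parts gives

$$
|\langle\varphi-\psi,b\rangle|\le2\cdot514\cdot16\,\theta ML\le2^{15}\theta ML .\qquad\square
$$

**Proposition 3** *When Rule 2 makes $v$ a hub of level $r$, the links of $E^*$ with an end in the current set $N(v,2r)$ have total weight at least $2^{-16}\theta r$.*

*Proof* Let $E'$ be this set of links, and suppose that $w(E')<2^{-16}\theta r$. Let $M$ be the current lot size, and put $H=\{e\in E':|x^*_e|\ge M\}$. By (4), $L=\rho(H)\le w(E')<r/2$. Rule 1 does not apply. By the choice of $r$, every dense pair of smaller level is served. We may therefore apply Proposition 2 to a test function $\varphi$ for $(v,r)$ with $|\langle\varphi,b\rangle|\ge\theta Mr$.

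The function $\varphi$ is at most $r$ and vanishes outside $N(v,r)$. By (7), a node outside $N(v,2r)$ has $\rho_H$-distance at least $r/2$ from $N(v,r)$. Statement 3 shows that $\psi$ vanishes outside $N(v,2r)$.

Since $b=\partial x^*$, the number $\langle\psi,b\rangle$ is the sum over $e\in E^*$ of $x^*_e$ times the difference of $\psi$ across $e$. This difference is zero outside $E'$ and on $H$. On any other link it is at most $256\,d_M(e)$ in absolute value. By (4), $|\langle\psi,b\rangle|\le256Mw(E')$. Hence

$$
\theta Mr\le|\langle\varphi,b\rangle|\le(256+2^{15}\theta)\,Mw(E')\le2^{16}Mw(E')<\theta Mr,
$$

a contradiction. □

*Proof (of Theorem 1)* Fix a level $r$. With each hub $v$ of that level, associate the set $N(v,2r)$ at the time of its creation. At that time $v$ is at distance more than $4r$ from all earlier hubs of level $r$. Distances never increase, so the associated sets are pairwise disjoint. Each link has an end in at most two of them. By Proposition 3, the number $n_r$ of hubs of level $r$ created over all phases satisfies

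$$
n_r\le\frac{2\,w(E^*)}{2^{-16}\theta r}\le\frac{2^{19}k}{\theta r}. \tag{9}
$$

Consider the applications of Rule 1 in which the smaller level is $r$. Each adds at most $12r$ to $P$ and merges two components that both contain a hub of level at least $r$. There are therefore at most $\sum_{r'\ge r}n_{r'}\le2^{20}k/(\theta r)$ of them. They cost $O(k/\theta)$ in total. Summing over the $O(\log k)$ levels bounds $P$.

By (9) there is no hub of level $R$. So no pair of level $R$ is dense at the end of phase $M$. The indicator function of a component $C$ of $(V,F_M)$ is a test function for $(v,R)$, for any $v\in C$. Hence $|b(C)|<\theta MR\le2^{20}kM$. □

## 4 A ratio that depends on the total supply.

We now bound the values $W_M$ by comparing each problem (5) with the reference flow.

**Theorem 2** *For every instance of CFU and every $\theta\in[1/k,1]$, the algorithm has approximation ratio $O(\theta^{-1}\log k+\theta\log2B)$. In particular, $\theta=1$ gives the ratio $O(\log 2B)$.*

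We state the comparison in a form that will also be used in Section 5.

**Proposition 4** *Let $M$ be a lot size with $1<M<\bar M$. Let $E'\subseteq\{e\in E^*:|x^*_e|<M\}$ and $H\subseteq\{e\in E^*:|x^*_e|\ge M\}$. Suppose that $\tilde x$ is the sum of the restriction of $x^*$ to $E'$ and a flow supported on $F_M\cup H$, and that $\|b-\partial\tilde x\|_1\le M/(8k)$. Then*

$$
W_M\le256\,w(E')+2^{16}\theta\,w(H).
$$

*Proof* Take $\rho$ at the end of phase $M$, and put $\tilde b=\partial\tilde x$. Every flow with net outflows $\tilde b$ is feasible in (5). By (F1), some 1-Lipschitz function $\varphi$ has $MW_M\le\langle\varphi,\tilde b\rangle$. After adding a constant, we may assume $\varphi\ge0$.

By (4), $L=\rho(H)\le w(H)\le3k\le R/2$. Neither rule applies at the end of a phase, so Proposition 2 provides a function $\psi$. It takes equal values at the two ends of each link in $F_M\cup H$. Hence (4) gives

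$$
\langle\psi,\tilde b\rangle\le256\sum_{e\in E'}d_M(e)|x^*_e|\le256\,Mw(E').
$$

Statement 2 of Proposition 2 and $\theta\ge1/k$ give

$$
\langle\varphi-\psi,\tilde b\rangle\le2^{15}\theta ML+512L\cdot\frac{M}{8k}\le2^{16}\theta Mw(H).
$$

Add the two inequalities and divide by $M$. □

*Proof (of Theorem 2)* For each lot size $M$ with $1<M<\bar M$, take

$$
E'=\{e\in E^*:M/(32k^2)\le|x^*_e|<M\},\qquad H=\{e\in E^*:|x^*_e|\ge M\}.
$$

Let $\tilde x$ be the restriction of $x^*$ to $E'\cup H$. Fewer than $2k$ links are omitted, so $\|b-\partial\tilde x\|_1\le4kM/(32k^2)=M/(8k)$. Proposition 4 applies, and in particular

$$
W_M=O(k). \tag{10}
$$

A given link belongs to $E'$ for $O(\log k)$ lot sizes, and to $H$ for $O(\log2B)$ lot sizes. Therefore $\sum_MW_M=O(k\log k+\theta k\log2B)$. The theorem follows from Proposition 1, Theorem 1 and $k<2\,\mathrm{OPT}$. □

## 5 A ratio that depends only on the number of terminals.

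The term $\log 2B$ arises because a link with a large flow is placed in $H$ for every smaller lot size. In this section we choose $H$ more carefully. The algorithm is unchanged.

**Theorem 3** *For every instance of CFU and every $\theta\in[1/k,1]$, the algorithm has approximation ratio $O(\theta^{-1}\log k+\theta\log^3k)$. In particular, $\theta=1/\lceil\log k\rceil$ gives the ratio $O(\log^2k)$.*

The idea is that, at lot size $M$, links with large flows are needed only to complete the cycles formed by links of size close to $M$. We first bound the total weight of such completions.

Let $A$ be an ordered list of the edges of a multigraph, with weights $w_e\ge0$. Call $e\in A$ *closing* if its ends are connected by earlier edges. In that case, let $\Pi_e$ be a simple path of minimum weight between its ends among the earlier edges, and let $D_e=w(\Pi_e)$. For all other edges put $D_e=0$.

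**Proposition 5** *We have $\sum_{e\in A}D_e=O\big(w(A)\log^2(2|A|)\big)$.*

*Proof* Put $Z=w(A)$ and $\gamma=2\lceil\log(2|A|)\rceil+2$. Every $D_e$ is at most $Z$. Edges with $D_e\le Z/|A|$ contribute at most $Z$, and edges with $D_e\le4\gamma w_e$ contribute at most $4\gamma Z$. Divide the remaining edges into $O(\log(2|A|))$ classes of the form $D<D_e\le2D$. It suffices to show that each class contributes $O(\gamma Z)$.

Fix a class and put $\sigma=D/(4\gamma)$. Its edges have $w_e<2\sigma$. Insert the edges of $A$ in order. Just before an edge $e$ of the class is inserted, process its two ends in turn. If an end is within current distance $\sigma$ of an existing *center*, assign it to that center. Otherwise make it a new center, assigned to itself.

View edges as segments whose lengths are their weights. With a new center, associate the part of $\Pi_e$ of length $\sigma/2$ that starts there. These parts are pairwise disjoint. Indeed, a common point would put the later center within distance $\sigma$ of the earlier one at the time of its creation. The number $p$ of centers therefore satisfies $p\le2Z/\sigma$. Also $p\le2|A|$.

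Form a multigraph on the centers, in which each edge of the class joins the centers assigned to its ends. Suppose that it has a cycle with $j\le\gamma$ edges, where loops and parallel pairs count as cycles. Let $e$ be the last of these edges in $A$. Before $e$ is inserted, its ends are connected by the other $j-1$ edges and $2j$ paths of weight at most $\sigma$. So $D_e\le 4j\sigma\le D$, a contradiction.

A multigraph with $p$ nodes and at least $2p$ edges has a subgraph of minimum degree at least three. Breadth-first search in that subgraph finds a cycle with at most $2\log p+2\le\gamma$ edges. Hence the class has fewer than $2p$ edges. It contributes at most $2D\cdot4Z/\sigma=32\gamma Z$. □

We apply this to the disjoint union $A$ of $E^*$ and $F_1$, in which a link belonging to both sets appears twice. An edge from $E^*$ has size $|x^*_e|$ and weight $w_e$. An edge from $F_1$ has size $m_e$ and weight zero. List the edges in order of nonincreasing size.

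We have $w(A)\le3k$. Every backbone link contributes at least 1 to $P$, so $|A|\le2k+P=k^{O(1)}$ by Theorem 1. Proposition 5 gives

$$
\sum_{e\in A}D_e=O(k\log^2k). \tag{11}
$$

Let $Q$ be the least power of two with $Q\ge2^{24}k^3(2|A|+1)$, so that $\log Q=O(\log k)$. Let $A_M$ be the set of edges of $A$ whose size lies in $[M/Q,\,M)$.

**Proposition 6** *For every lot size $M$ with $Q\le M<\bar M$,*

$$
W_M\le256\,w(A_M)+2^{16}\theta\sum_{e\in A_M}D_e .
$$

*Proof* Put $m=M/Q$, which is a lot size, and put $\varepsilon=2^{21}k^2m$. Call an edge of $A$ *old* if its size is at least $M$. The old edges precede those of $A_M$ in the list.

Let $f$ be a flow on $F_m$ that moves all supplies and demands of each component of $(V,F_m)$ to one node of that component. At most $k$ components contain terminals, so Theorem 1 gives

$$
\|b-\partial f\|_1\le2^{20}k^2m .
$$

Let $x^\circ$ be the restriction of $x^*$ to the links with $|x^*_e|\ge m$. Then $\|b-\partial x^\circ\|_1\le4km$. Regard $\xi=x^\circ-f$ as a flow on the multigraph $A$. It is supported on the old edges and $A_M$, and $\|\partial\xi\|_1\le\varepsilon$.

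Process the closing edges of $A_M$ from last to first. For each such edge $e$, subtract the circulation on $e$ and $\Pi_e$ that makes the flow on $e$ zero. This changes only $e$ and earlier edges. The resulting flow $\xi'$ has $\partial\xi'=\partial\xi$. It is supported on the graph formed by the old edges and the nonclosing edges of $A_M$.

Every edge of $A_M$ in that graph is a bridge. Otherwise, the last edge of a cycle through it would belong to $A_M$ and be closing. Hence

$$
|\xi'_e|\le\|\partial\xi\|_1\le\varepsilon\qquad(e\in A_M).
$$

Write $\xi'=\xi^{\rm old}+\xi^{\rm new}$, where the two parts are supported on the old edges and on $A_M$, respectively. Put $\tilde x=x^\circ-\xi^{\rm old}$. Then $\partial\tilde x=\partial f+\partial\xi^{\rm new}$, so

$$
\|b-\partial\tilde x\|_1\le(2|A|+1)\,\varepsilon\le\frac{M}{8k}.
$$

Let $E'=E^*\cap A_M$. Let $H$ consist of the old edges from $E^*$ that lie on $\Pi_e$ for some closing edge $e\in A_M$. On an old edge from $E^*$ outside $H$, the flow $\xi'$ still equals $x^*$, so $\tilde x$ is zero there. Thus $\tilde x$ is the restriction of $x^*$ to $E'$ plus a flow on $F_M\cup H$. Since $w(E')=w(A_M)$ and $w(H)\le\sum_{e\in A_M}D_e$, Proposition 4 gives the result. □

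*Proof (of Theorem 3)* By (10), the lot sizes below $Q$ contribute $O(k\log k)$ to $\sum_MW_M$. Each edge of $A$ belongs to $A_M$ for at most $\log Q$ lot sizes. Proposition 6 and (11) therefore give

$$
\sum_MW_M=O(k\log k+\theta k\log^3k).
$$

Now apply Proposition 1 and Theorem 1, and use $k<2\,\mathrm{OPT}$. □

**Corollary 1** *CFU has a deterministic polynomial-time algorithm with the approximation ratio (2).*

*Proof* Put $\beta=\min\{\log2B,\log^3k\}$. Since $2B\ge k$, the number $\sqrt{(\log k)/\beta}$ lies in $[1/k,1]$. Choose $\theta\in[1/k,1]$ within a constant factor of it. Theorems 2 and 3 give the ratio $O(\sqrt{\beta\log k})$. □

**Corollary 2** *Consider uncapacitated concave cost flow over a connected directed network, with supplies and cost functions as in (1). Suppose that every arc $a$ has a reverse arc $\bar a$ with $c_{\bar a}\le\kappa c_a$. Then the problem can be approximated in polynomial time within $1+\kappa$ times the ratio (2).*

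*Proof* Replace each pair $a,\bar a$ by an edge with cost $c_a+c_{\bar a}$. After opposite shipments are cancelled, a directed flow gives an undirected flow that costs at most $1+\kappa$ times as much. An undirected flow gives a directed flow of no greater cost. Apply Corollary 1. □

## 6 Future work and open problems.

We have obtained the ratio $O(\log k)$ only when the total supply is polynomial in $k$. The main remaining question is whether it holds for all supply vectors. With $\theta=1$, the backbone already costs $O(\log k)\cdot\mathrm{OPT}$ for every $B$, so the loss lies entirely in the routing. The constants in our analysis are large, and we have not tried to reduce them.

Our proofs also use the assumption that all supply must be shipped. A version in which supplies are only upper bounds would include plant location with capacities and concave production costs. Finally, the proofs need comparable costs in the two directions of an edge. Is there a polylogarithmic approximation for the one-way grid of [17] when the number of echelons and the positions of the sources and sinks are arbitrary?
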